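\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Xtr}{\mathbf{X}_{\text{train}}}
\newcommand{\Ytr}{\mathbf{Y}_{\text{train}}}
\newcommand{\etr}{\epsilon_{\text{train}}}
\newcommand{\betaBP}{\hat{\beta}^{\text{BP}}}
\newcommand{\wBP}{w^{\text{BP}}}
\newcommand{\D}{\mathcal{D}}

\title{Overfitting Basis Pursuit Can Be Analyzed\\ with a Single Test Vector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Basis Pursuit (BP) fits noisy training data exactly, using the regressor of smallest $\ell_1$-norm. For a sparse linear model with $n$ samples and $p$ normalized Gaussian features, Ju, Lin and Liu proved that its model error is $O((n/\ln p)^{1/4})$ times the noise level, over an exponentially wide range of $p$. Their proof is long, and other analyses of BP rely on restricted isometries, empirical processes or Gaussian comparison. In this paper we prove their theorem in about one page, with a smaller constant, a smaller failure probability and a wider range of $p$. We multiply the interpolation equation by one test vector, built from a feature column and a dual solution of BP. The error bound then follows from the AM--GM inequality, and the probabilistic part reduces to two union bounds over one explicit distribution.
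\end{abstract}

\section{Introduction}

Overparameterized models can fit noisy data exactly and still predict well, and linear regression is the simplest setting in which to ask why. When the true regressor is sparse, a natural overfitting solution is the one of minimum $\ell_1$-norm, called Basis Pursuit (BP) \cite{cds}. Ju, Lin and Liu \cite{jll} bounded the model error of BP by a quantity that decreases with the number of features $p$, up to a value exponential in the number of samples $n$. Their bound is an explicit finite-sample account of the ``double descent'' of BP.

Several other analyses of BP are known. Wojtaszczyk \cite{woj} had earlier bounded the error by a constant multiple of the noise level, by combining the restricted isometry property with the $\ell_1$-quotient property. Foucart \cite{foucart} used a robust null space property together with the quotient property. Chinot, L\"offler and van de Geer \cite{clv} reached the same order through the small-ball method and local Rademacher complexities. These bounds have a better order than that of \cite{jll}, but their constants are not explicit. The sharp squared error $\sigma^2/\ln(p/n)$ was found by Wang, Donhauser and Yang \cite{wdy} using the convex Gaussian min--max theorem, and again by Kur and Pathak \cite{kp} using the distribution of the facets of a Gaussian polytope. Those two analyses are much longer, and they require $\ln p=O(n^{1/5})$, so they cover only part of the range in \cite{jll}.

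Our contribution is a short and elementary proof of the main theorem of \cite{jll} at full strength. The proofs in \cite{jll,woj,foucart,clv} first find a second regressor that fits the noise alone, and then compare BP with it. We instead take one inner product with the equation satisfied by the error of BP. A feature column controls the $\ell_\infty$-norm of the error at the price of its $\ell_1$-norm, and a dual solution of BP does the opposite. A weighted sum of the two controls both norms, and hence the $\ell_2$-norm.

The individual ingredients have precedents. Bounding one coordinate by incoherence, and splitting the $\ell_1$-norm along the true support, are familiar from noiseless recovery \cite{dh,gn}. Dual vectors give error bounds for regularized estimators in, e.g., \cite{ghs}, where they certify the true regressor. In \cite{jll,clv}, duality is applied to the problem of fitting the noise alone. Our bound on the dual solution is a form of the quotient property. We prove it by the facet-counting argument found in Alonso-Guti\'errez \cite[proof of Lemma~3.1]{ag}, applied to the vertices of the polar polytope. What we add is the combined test vector (Proposition~\ref{prop.test}), and the observation that one classical Beta distribution supplies both of the probability estimates that it needs.

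\section{Problem setting}

We use the model of \cite{jll}. There are $n$ independent samples of $y=x^T\underline{\beta}+\epsilon$, where $x\in\R^p$ is standard Gaussian and $\epsilon\sim N(0,\sigma^2)$, $\sigma>0$, is independent of $x$. The regressor $\underline{\beta}$ is $s$-sparse, meaning that at most $s$ of its elements are non-zero. Throughout, $p>n$ and $s\geq1$, and $\alpha[i]$ is the $i$-th element of a vector $\alpha$.

Let $\mathbf{H}_i\in\R^n$ collect the $n$ observed values of feature $i$, and put
\[
\X_i=\frac{\mathbf{H}_i}{\|\mathbf{H}_i\|_2},\qquad
\Xtr=[\X_1\ \cdots\ \X_p],\qquad
\beta[i]=\frac{\|\mathbf{H}_i\|_2}{\sqrt n}\,\underline{\beta}[i].
\]
After the outputs and the noise are divided by $\sqrt n$, the training data satisfy
\[
\Ytr=\Xtr\beta+\etr .
\]
Here $\beta$ is $s$-sparse, and the columns $\X_i$ are independent and uniform on the unit sphere of $\R^n$. Almost surely any $n$ of them are linearly independent, which we assume from now on. Let $\betaBP$ be any solution of
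\begin{equation}\label{eq.BP}
\min_{b\in\R^p}\|b\|_1\quad\text{subject to}\quad \Xtr b=\Ytr .
\end{equation}
The model error is $\|\wBP\|_2$, where $\wBP=\betaBP-\beta$. Since BP interpolates,
\begin{equation}\label{eq.interp}
\Xtr\wBP=\etr .
\end{equation}

We need two textbook facts about linear programs \cite[Chapters 2 and 4]{bt}. The first is strong duality, which for Eq.~\eqref{eq.BP} states that
\begin{equation}\label{eq.dual}
\|\betaBP\|_1=\max_{\lambda\in\D}\lambda^T\Ytr,
\qquad\text{where }
\D=\{\lambda\in\R^n:\ |\lambda^T\X_i|\leq1\text{ for all }i\}.
\end{equation}
The second is that a linear function on the bounded polytope $\D$ attains its maximum at a vertex, and that at each vertex $|\lambda^T\X_i|=1$ for at least $n$ indices $i$.

\section{Main results}

We prove the following bound.

\begin{theorem}[upper bound on $\|\wBP\|_2$]\label{th.main}
If $p\in\left[n^4,\ \exp\left(\frac{n}{576s^2}\right)\right]$, then with probability at least $1-1/p$,
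\[
\|\wBP\|_2\leq 6\left(\frac{n}{\ln p}\right)^{1/4}\|\etr\|_2 .
\]
The event depends only on $\Xtr$. On it, the bound holds for every $s$-sparse $\beta$, every $\etr\in\R^n$ and every solution of Eq.~\eqref{eq.BP}.
\end{theorem}

Since $n^4\leq(16n)^4$, $576\leq1792$ and $6\leq 8\cdot7^{1/4}$, the main theorem of Ju, Lin and Liu is an immediate consequence.

\begin{corollary}[Theorem 2 of \cite{jll}]\label{coro.jll}
Let $s\leq\sqrt{\frac{n}{7168\ln(16n)}}$ and $p\in\left[(16n)^4,\ \exp\left(\frac{n}{1792s^2}\right)\right]$. Then
\[
\frac{\|\wBP\|_2}{\|\etr\|_2}\leq2+8\left(\frac{7n}{\ln p}\right)^{1/4}
\]
with probability at least $1-6/p$.
\end{corollary}

The proof is simpler than earlier ones in three respects.

\medskip\noindent
\textbf{(i) The deterministic part is one inner product.}
The argument in \cite{jll} introduces a regressor that fits only the noise and expands a quadratic form in the Gram matrix. It then solves a quadratic inequality for the error on the true support, and passes to $\|\wBP\|_1$ and finally to $\|\wBP\|_2$. These steps would remain even if the probabilistic lemmas of \cite{jll} were replaced by known results on random polytopes. Here we add two linear inequalities and apply AM--GM.

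\medskip\noindent
\textbf{(ii) The probabilistic part uses one exact formula.}
In \cite[Appendices H--J]{jll}, the cost of fitting the noise is bounded through successive relaxations of a dual program, Wendel's hemisphere theorem, order statistics, and Gaussian, chi-square and binomial tail bounds. Incoherence requires a separate moment generating function calculation. Here both estimates are union bounds over Lemma~\ref{le.cap}, whose proof takes a few lines.

\medskip\noindent
\textbf{(iii) No restricted isometry or restricted eigenvalue estimate is needed.}
In addition to the quotient property, the proofs in \cite{woj,foucart,clv} bound the design matrix from below, uniformly over a continuum of sparse or nearly sparse vectors. This is what gives them a better order. For Corollary~\ref{coro.jll}, inner products between pairs of columns suffice, as they did in \cite{jll}. We use no nets, empirical processes or comparison theorems.

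\section{Main ideas of the proof}

This section states the three propositions behind Theorem~\ref{th.main}. Their complete proofs are in the appendices. Define the incoherence $M$ and the scale $\mu$ by
\[
M=\max_{i\neq j}|\X_i^T\X_j|,\qquad \mu=\sqrt{\frac{\ln p}{n}} .
\]
The first proposition is deterministic.

\begin{proposition}\label{prop.test}
Let $m>0$ satisfy $M\leq m\leq\frac1{8s}$, and let $\lambda$ attain the maximum in Eq.~\eqref{eq.dual}. Then
\[
\|\wBP\|_2\leq\frac{1+2m\|\lambda\|_2}{\sqrt{2m}}\,\|\etr\|_2 .
\]
\end{proposition}

To prove it (Appendix~\ref{app.test}), we multiply Eq.~\eqref{eq.interp} by the test vector $\pm\X_k+2m\lambda$, where $k$ is the coordinate with the largest error. The numerator above bounds the length of this vector. It remains to bound $\|\lambda\|_2$ and $M$.

\begin{proposition}\label{prop.vertex}
Under the assumption of Theorem~\ref{th.main}, with probability at least $1-\frac1{2p}$, every vertex $\lambda$ of $\D$ satisfies $\|\lambda\|_2\leq2/\mu$.
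\end{proposition}

See Appendix~\ref{app.vertex}. A candidate vertex is determined by $n$ columns and their signs, so it is independent of the other $p-n$ columns. If it is too long, one of those columns almost certainly makes it infeasible.

\begin{proposition}\label{prop.M}
Under the assumption of Theorem~\ref{th.main}, $M\leq3\mu$ with probability at least $1-\frac1{2p}$.
\end{proposition}

This is the usual union bound over pairs (Appendix~\ref{app.M}). The last two propositions have reciprocal scales, because $\mu$ is the order of the largest correlation between a fixed direction and $p$ random columns. With $m=3\mu$, the test vector therefore has length at most $13$. Only the factor $1/\sqrt{2m}$ from AM--GM is left, which explains the exponent $1/4$ in Theorem~\ref{th.main} (Appendix~\ref{app.main}).

\section{Conclusions and future work}

We derived the double-descent bound of \cite{jll} from linear programming duality, one test vector and two union bounds. The same argument improves its constants and makes it uniform in the signal and the noise. It does not improve the order $(n/\ln p)^{1/4}$, which is known not to be sharp. It would be interesting to find an equally short proof of the sharp rate in \cite{wdy,kp}. Such a proof must use the independence of the noise from the features, since that rate fails for adversarial noise \cite{clv}.

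\appendix

\section{Proof of Proposition~\ref{prop.test} (the test vector)}\label{app.test}

\begin{proof}
Write $w=\wBP$. Choose $k$ with $|w[k]|=\|w\|_\infty$, and let $u=\operatorname{sign}(w[k])\,\X_k$. By Eq.~\eqref{eq.interp} and $M\leq m$,
\[
u^T\etr=\sum_{i}w[i]\,u^T\X_i\geq\|w\|_\infty-m\|w\|_1 .
\]
By Eq.~\eqref{eq.dual},
\[
\lambda^T\etr=\lambda^T\Ytr-\lambda^T\Xtr\beta\geq\|\beta+w\|_1-\|\beta\|_1\geq\|w\|_1-2s\|w\|_\infty .
\]
The last step holds because $|\beta[i]+w[i]|-|\beta[i]|$ equals $|w[i]|$ when $\beta[i]=0$, and is at least $-|w[i]|$ at the remaining indices, of which there are at most $s$. Using $4sm\leq\frac12$ and then AM--GM, we get
\[
(u+2m\lambda)^T\etr\geq\tfrac12\|w\|_\infty+m\|w\|_1\geq\sqrt{2m\|w\|_\infty\|w\|_1}\geq\sqrt{2m}\,\|w\|_2 .
\]
By Cauchy--Schwarz, the left side is at most $(1+2m\|\lambda\|_2)\|\etr\|_2$.
\end{proof}

\section{Proof of Theorem~\ref{th.main} (upper bound on the model error)}\label{app.main}

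\begin{proof}
With probability at least $1-1/p$, the conclusions of Propositions~\ref{prop.vertex} and~\ref{prop.M} both hold. They concern $\Xtr$ only. The upper limit on $p$ says that $3\mu\leq\frac1{8s}$. We may thus apply Proposition~\ref{prop.test} with $m=3\mu$ and with $\lambda$ a maximizing vertex, which gives
\[
\|\wBP\|_2\leq\frac{13}{\sqrt{6\mu}}\,\|\etr\|_2\leq6\left(\frac n{\ln p}\right)^{1/4}\|\etr\|_2 .\qedhere
\]
\end{proof}

\section{An estimate of the correlation with a random column}\label{app.cap}

\begin{lemma}\label{le.cap}
Let $U$ be uniform on the unit sphere of $\R^n$, $n\geq3$. For every fixed unit vector $v$ and every $a\in[0,1/\sqrt2]$,
\[
\tfrac12(1-2a^2)^{n/2-1}\leq\Pr\left(|v^TU|>a\right)\leq(1-a^2)^{n/2-1}.
\]
\end{lemma}

\begin{proof}
By rotation invariance, we may take $v^TU=U[1]$. Let $Z=U[1]^2+U[2]^2$. Since $U$ is a normalized Gaussian vector, $Z$ has the law of $A/(A+B)$ with independent $A\sim\chi^2_2$ and $B\sim\chi^2_{n-2}$. This is the $\mathrm{Beta}(1,n/2-1)$ law, so
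\[
\Pr(Z>z)=(1-z)^{n/2-1}\qquad(0\leq z\leq1).
\]
The upper bound follows because $|U[1]|>a$ implies $Z>a^2$. The lower bound follows because $Z>2a^2$ implies $|U[1]|>a$ or $|U[2]|>a$, and these two events are equally likely.
\end{proof}

The assumption of Theorem~\ref{th.main} gives $\mu\leq1/24$ and, as $p\geq2$, also $n\geq576\ln2>6$. The lemma therefore applies below with $a=\mu/2$ and with $a=3\mu$.

\section{Proof of Proposition~\ref{prop.vertex} (upper bound on $\|\lambda\|_2$)}\label{app.vertex}

\begin{proof}
We count as in \cite{ag}. Fix a set $T$ of $n$ indices and signs $\tau_i=\pm1$ for $i\in T$. Let $\lambda$ be the solution of $\lambda^T\X_i=\tau_i$, $i\in T$. Every vertex of $\D$ arises from one of these at most $(2p)^n$ choices.

Condition on the columns in $T$, which fixes $\lambda$, and suppose that $\|\lambda\|_2>2/\mu$. Apply Lemma~\ref{le.cap} with $v=\lambda/\|\lambda\|_2$ and $a=\mu/2$. Since $1-x\geq e^{-2x}$ on $[0,\frac12]$, each $j\notin T$ satisfies
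\[
\Pr\left(|\lambda^T\X_j|>1\right)\geq\tfrac12\left(1-\mu^2/2\right)^{n/2}\geq\tfrac12e^{-n\mu^2/2}=\frac1{2\sqrt p}.
\]
These $p-n\geq p/2$ events are conditionally independent, so $\lambda\in\D$ with conditional probability at most $e^{-\sqrt p/4}\leq e^{-n^2/4}$. Hence the probability that some vertex is longer than $2/\mu$ is at most $(2p)^ne^{-n^2/4}$. This is at most $\frac1{2p}$, because $(2p)^{n+1}\leq p^{4n}\leq e^{n^2/144}$.
\end{proof}

\section{Proof of Proposition~\ref{prop.M} (upper bound on $M$)}\label{app.M}

\begin{proof}
For $i\neq j$, condition on $\X_i$ and apply Lemma~\ref{le.cap}. Since $n/2-1\geq n/3$,
\[
\Pr\left(|\X_i^T\X_j|>3\mu\right)\leq(1-9\mu^2)^{n/3}\leq e^{-3n\mu^2}=p^{-3}.
\]
There are fewer than $p^2/2$ pairs, so $\Pr(M>3\mu)\leq\frac1{2p}$.
\end{proof}

\end{document}
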